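# When is Invariance Compositional? Zeno Cascades in Finite and Infinite Networks with Prescribed Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite or countable networks of continuous-time subsystems, each with finitely many neighbors, a nonnegative contraction rate, and a saturated coupling gain of concave type. The couplings need not be Lipschitz, and no bound is assumed uniform over the network. We prove that robust forward invariance of products of closed sets is compositional for all networks with given rates and gains if and only if these data admit no *Zeno cascade*, an infinite regress of violations of finite total duration. Equivalently, each guarantee can be certified, to any accuracy and on any finite horizon, by local inequalities on finitely many subsystems. Cascades also determine the worst-case propagation time of a fault, up to universal factors in time and amplitude. For saturated linear gains aggregated by a maximum, the criterion becomes an explicit integral test, which contains both the Denjoy–Carleman condition and the non-explosion condition for birth processes.

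## I. Introduction

A set is forward invariant if no trajectory that starts in it can leave it, and this is the usual way to formalize safety [2]. For a large network, one would like to prove invariance one subsystem at a time: each subsystem is shown to remain safe as long as its neighbors do. In continuous time this argument is circular, since there may be no first subsystem to fail.

Several hypotheses are known to remove the circularity. Assume-guarantee theory uses acyclicity, a strengthened notion of contract satisfaction, or Lipschitz dynamics [3]. Small-gain theorems for safety require violations to shrink around each cycle [4], [5]. Cherkaoui Dekkaki et al. [1] recently formulated an equivalence between global and local invariance for Lipschitz subsystems and tangentially Lebesgue-dense sets, and emphasized that a new subsystem costs only one more local verification. These results concern finite networks. For infinite networks, which model systems with no prior bound on their size, there are small-gain theorems for stability [6], safety certificates in discrete time [7], and sufficient conditions for uniqueness of solutions [8], [9].

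These works do not determine which couplings make the circular argument valid. It can fail for two subsystems with continuous outputs, and for an acyclic infinite string of Lipschitz, contracting subsystems. Exact uniqueness criteria are classical for special structures:

- Osgood's condition, for a scalar loop [10];
- the Denjoy–Carleman theorem and its variants, for a linear chain [11], [12];
- Reuter's criterion, for Markov generators [13].

We know of no exact criterion that allows an arbitrary graph, nonlinear gains, and both amplification and dissipation.

This paper gives one for the gains of Definition 2.1, which include sums and maxima of saturated concave moduli of continuity. It makes three contributions.

First, Theorem 4.2 shows that invariance is compositional for every network with given rates and gains, and for all nonempty closed sets, exactly when there is no Zeno cascade. The same condition characterizes the existence of finite local certificates and the insensitivity of each subsystem to remote faults. Necessity refers to the whole class: a particular network may be safe for reasons that its gains do not record.

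Second, Theorem 4.3 bounds the worst-case time $\mathcal T(s)$ for faults to push a given subsystem a distance $s$ from its safe set:
$$\tfrac18 D(s/4)\le \mathcal T(s)\le 2D(2s).$$
Here $D$ is the least duration of a cascade, and is defined by algebraic inequalities alone. The constants do not depend on the size, graph, rates or gains of the network, so the estimate is also informative for finite Lipschitz networks.

Third, Corollary 4.4 evaluates the criterion in closed form for saturated linear gains aggregated by a maximum.

Section II sets up the framework. Section III introduces cascades and relates them to trajectories. Section IV contains the main results, and Section V derives exact thresholds for two families of strings.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $x^+=\max(x,0)$ and $\log^+x=(\log x)^+$. On $\mathbb R^I$, inequalities, minima, positive parts and continuity of signals are understood componentwise. We set $\inf\emptyset=\infty$ and $1/0=\infty$. The contingent cone $T_K(x)$ is the set of $\zeta$ for which there are $t_n\to0^+$ and $\zeta_n\to\zeta$ with $x+t_n\zeta_n\in K$.

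## II. Preliminaries

### A. Interconnected subsystems

Let $I$ be finite or countable. Each $i\in I$ has a finite set of neighbors $\mathcal N(i)\subseteq I\setminus\{i\}$, and $\bar{\mathcal N}(i):=\mathcal N(i)\cup\{i\}$.

**Definition 2.1 (Gain structure).** A gain structure $\mathcal G$ assigns to each $i\in I$ a rate $a_i\ge0$, a range $R_i\in(0,\infty)$, and a gain $\Gamma_i:\mathbb R_{\ge0}^I\to\mathbb R_{\ge0}$ that depends only on the coordinates in $\bar{\mathcal N}(i)$. With $R=(R_j)_{j\in I}$, we require:

- **(G1)** $\Gamma_i$ is continuous and nondecreasing, $\Gamma_i(0)=0$, and $\Gamma_i(v)=\Gamma_i(\min(v,R))$.
- **(G2)** $\Gamma_i(v+v')\le\Gamma_i(v)+\Gamma_i(v')$, and $\Gamma_i(\lambda v)\ge\lambda\Gamma_i(v)$ for $\lambda\in[0,1]$.
- **(G3)** There is $L_i\ge0$ such that $\Gamma_i(v)\le L_iv_i$ whenever $v$ vanishes on $\mathcal N(i)$.

We write $M_i:=\Gamma_i(R)=\max\Gamma_i$.

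**Remark 2.2.** The standard examples are the sum and the maximum, over $j\in\bar{\mathcal N}(i)$, of $\gamma_{ij}(\min(v_j,R_j))$. Here each $\gamma_{ij}$ is continuous, concave, nondecreasing and zero at zero, and $\gamma_{ii}$ is linear. The ranges represent bounded outputs or operating regions. Some such bound is indispensable: in the chain $\dot x_k=x_{k+1}$, any nonzero smooth function that is flat at $t=0$ gives, with its derivatives, a trajectory leaving the origin.

Subsystem $\Sigma_i$ is the differential inclusion
$$\dot x_i\in f_i(x_i,w_i^1,w_i^2),\qquad x_i\in\mathbb R^{n_i}. \tag{1}$$
The external input $w_i^1$ takes values in a nonempty set $\mathcal W_i\subseteq\mathbb R^{m_i}$. The interconnected system $\Sigma$ is obtained by setting $w_i^2=x_{\mathcal N(i)}:=(x_j)_{j\in\mathcal N(i)}$. Output maps are absorbed into $f_i$.

**Definition 2.3.** The network $\Sigma$ *conforms to* $\mathcal G$ if the following hold for all $i\in I$ and $w\in\mathcal W_i$.

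- The map $f_i(\cdot,w,\cdot)$ is continuous, with nonempty compact convex values.
- For all network states $x,x'$ and all $\zeta\in f_i(x_i,w,x_{\mathcal N(i)})$, there is $\zeta'\in f_i(x_i',w,x'_{\mathcal N(i)})$ such that
$$\langle x_i-x_i',\zeta-\zeta'\rangle\le v_i\bigl(-a_iv_i+\Gamma_i(v)\bigr),\qquad v_j:=\|x_j-x_j'\|. \tag{2}$$

Condition (2) is a one-sided estimate of the kind used in [14]. Unstable subsystems are allowed, through the dependence of $\Gamma_i$ on $v_i$.

Let $\Phi\subseteq I$ be a set of *faulty* subsystems. A *$\Phi$-trajectory* is a family of continuous functions $x_j:[0,T]\to\mathbb R^{n_j}$ such that, for each $j\notin\Phi$, the function $x_j$ is absolutely continuous and satisfies (1) almost everywhere, with $w_j^2=x_{\mathcal N(j)}$ and a measurable external input. Faulty subsystems thus move arbitrarily. A *trajectory* is an $\emptyset$-trajectory. No summability over $j$ is imposed.

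### B. Robust forward invariance

Throughout, the sets $K_i\subseteq\mathbb R^{n_i}$ are nonempty and closed, $K:=\prod_{i\in I}K_i$, and $d_i(t):=\operatorname{dist}(x_i(t),K_i)$.

**Definition 2.4.** The set $K$ is *robustly forward invariant* if every trajectory starting in $K$ stays in $K$. The set $K_i$ is *locally invariant* if every solution of (1) starting in $K_i$ stays in $K_i$, for all measurable inputs with $w_i^1(t)\in\mathcal W_i$ and $w_i^2(t)\in\prod_{j\in\mathcal N(i)}K_j$.

For a continuous $z:[0,T]\to\mathbb R^I_{\ge0}$, define
$$(P_iz)(t):=\int_0^te^{-a_iu}\,\Gamma_i\bigl(z(t-u)\bigr)\,du .$$
The next lemma combines the classical nearest-point argument [15] with the usual existence proof for countable systems [8].

**Lemma 2.5.** Let $\Sigma$ conform to $\mathcal G$.

(i) $K_i$ is locally invariant if and only if
$$f_i(x_i,w,x_{\mathcal N(i)})\subseteq T_{K_i}(x_i)\qquad\text{for all }x\in K,\ w\in\mathcal W_i. \tag{3}$$

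(ii) If $K$ is robustly forward invariant, then every $K_i$ is locally invariant.

(iii) If $K_i$ is locally invariant and $i\notin\Phi$, then $d_i\le d_i(0)+P_id$ along every $\Phi$-trajectory.

*Proof.* Assume (3), and take a $\Phi$-trajectory with $i\notin\Phi$. Consider an interior time at which $x_i$ and $d_i$ are differentiable and (1) holds. Let $p_j$ be a point of $K_j$ nearest to $x_j(t)$.

If $d_i(t)>0$, then $\|x_i(\cdot)-p_i\|-d_i(\cdot)$ has a minimum at $t$, so $d_i\dot d_i=\langle x_i-p_i,\dot x_i\rangle$. Apply (2) with $x'=p$ and $\zeta=\dot x_i$. By (3), the vector $\zeta'$ lies in $T_{K_i}(p_i)$, so $\langle x_i-p_i,\zeta'\rangle\le0$. Hence
$$\dot d_i\le-a_id_i+\Gamma_i(d). \tag{4}$$
If $d_i(t)=0$, then $\dot d_i(t)=0$ and (4) still holds. Integration gives the inequality in (iii). When the internal input lies in $\prod_{j\in\mathcal N(i)}K_j$, the same computation and (G3) give $\dot d_i\le L_id_i$. Thus (3) implies local invariance.

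It remains to derive (3) from either kind of invariance. Fix $x\in K$, constant inputs $w_j\in\mathcal W_j$, and velocities $\zeta_j\in f_j(x_j,w_j,x_{\mathcal N(j)})$. Let $g_j(y)$ be the projection of $\zeta_j$ onto $f_j(y_j,w_j,y_{\mathcal N(j)})$. Then $g_j$ is continuous and $g_j(x)=\zeta_j$. By (2) and $\Gamma_j\le M_j$, there is a constant $C_j$ such that $\langle y_j-x_j,g_j(y)\rangle\le C_j\|y_j-x_j\|$ for all $y$.

For a finite $J\subseteq I$, freeze $y_j=x_j$ outside $J$ and solve $\dot y_j=g_j(y)$, $y_j(0)=x_j$, for $j\in J$. Peano's theorem and the resulting bound $\|y_j(t)-x_j\|\le C_jt$ give a $C^1$ solution on $[0,1]$. Taking $J=\{i\}$ shows that local invariance implies $\zeta_i\in T_{K_i}(x_i)$. This proves (i) and (iii).

Since $\bar{\mathcal N}(j)$ is finite, $\dot y_j$ is bounded independently of $J$. Let $J$ increase to $I$. The Arzelà–Ascoli theorem and a diagonal argument give a trajectory of $\Sigma$ with $y(0)=x$ and $\dot y_j(0)=\zeta_j$. If $K$ is robustly forward invariant, then (3) follows, which proves (ii). ∎

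Our counterexamples all come from the scalar *comparison network*
$$\Sigma_{\mathcal G}:\qquad \dot x_i=-a_ix_i+\Gamma_i(x^+),\qquad K_i=[-1,0]. \tag{5}$$
It conforms to $\mathcal G$, because monotonicity and subadditivity give $|\Gamma_i(x^+)-\Gamma_i((x')^+)|\le\Gamma_i(v)$ for $v_j=|x_j-x_j'|$. On $K$ its velocity is $-a_ix_i$, so every $K_i$ is locally invariant.

**Example 1.** Let $h(x)=\sqrt{\min(x^+,1)}$, and consider $\dot x_1=h(x_2)$, $\dot x_2=h(x_1)$, with $K_1=K_2=[-1,0]$. Both sets are locally invariant, yet $x_1=x_2=t^2/4$, $t\le2$, leaves $K$. The subsystems are integrators with continuous outputs, and the sets are convex. Continuity of the output maps is therefore not enough in [1, Lemma 2.5 and Theorem 4.1]. The proof of that lemma needs the outputs to be Lipschitz.

## III. Cascades of violations

By (4), a violation of size $s$ at subsystem $i$ must be fed by violations $v$ in its neighborhood. These must overcome the dissipation $a_is$, and they produce the violation in a time of order $s/\Gamma_i(v)$. Each of them needs a cause in turn.

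**Definition 3.1 (Cascade).** A *sustainable step* is a triple $(i,s,v)$, with $s>0$ and $v\in\mathbb R_{\ge0}^I$ supported in $\bar{\mathcal N}(i)$, such that
$$\Gamma_i(v)>0\qquad\text{and}\qquad\Gamma_i(v)\ge a_is .$$
Its *duration* is $s/\Gamma_i(v)$.

Let $\Phi\subseteq I$ and $\delta\ge0$. A *$(\Phi,\delta)$-cascade* is a rooted tree whose vertices carry an index $i\in I$ and a level $s>0$, subject to two rules.

- A vertex $(i,s)$ is a leaf if and only if $i\in\Phi$ or $s\le\delta$.
- Every other vertex is assigned a sustainable step $(i,s,v)$, and has one child $(j,v_j)$ for each $j$ with $v_j>0$.

The duration of the cascade is the supremum, over its branches, of the sum of the step durations along the branch. We denote by $D_i^{\Phi,\delta}(s)$ the infimum of the durations of such cascades with root $(i,s)$, and set $D_i^\Phi:=D_i^{\Phi,0}$.

A *Zeno cascade* is an $(\emptyset,0)$-cascade of finite duration.

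A Zeno cascade has no leaves. Every violation in it is explained by earlier ones, and the whole regress fits in finite time. In Example 1, the alternating levels $4^{-k}$ form a Zeno cascade with step durations $2^{1-k}$.

Lowering the level of the root preserves sustainability and shortens the first step. Hence $D_i^\Phi$ is nondecreasing.

The next proposition is the key estimate.

**Proposition 3.2.** Let $z:[0,T]\to\mathbb R_{\ge0}^I$ be continuous, with $z_j\le P_jz$ for all $j\notin\Phi$. If $i\notin\Phi$ and $z_i(T)\ge s>0$, then
$$D_i^\Phi(\theta^2s)\le\frac{4T}{1-\theta}\qquad\text{for all }\theta\in(0,1).$$

*Proof.* We first construct one step. Fix $j\notin\Phi$, a time $t$ with $z_j(t)>0$, and a number $h>0$. Put $a=a_j$ and
$$\eta=\frac{h}{2(1+ah)},\qquad \ell=h-\eta>0,\qquad q=a+\frac{\eta}{h^2}.$$
From $h=2\eta+2a\eta h$ we obtain
$$\ell(1+a\ell)\ge h-\eta+ah^2-2a\eta h=qh^2,\qquad q\eta=\frac12-\frac\eta h+\frac{\eta^2}{h^2}\ge\frac14. \tag{6}$$
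For $u\ge0$, the derivative of $-e^{-au}/(\ell+u)$ is at least $(1+a\ell)e^{-au}/(\ell+u)^2$. Therefore
$$\int_0^\infty\frac{e^{-au}}{(\ell+u)^2}\,du\le\frac1{\ell(1+a\ell)}\le\frac1{qh^2}. \tag{7}$$
It follows that some $u\in[0,t]$ satisfies
$$(\ell+u)^2\,\Gamma_j\bigl(z(t-u)\bigr)\ge qh^2z_j(t), \tag{8}$$
since otherwise (7) would give $(P_jz)(t)<z_j(t)$. Set $t'=t-u$ and $h'=\ell+u$. Then $t'\ge0$, $h'>0$, and
$$t'+h'=t+h-\eta. \tag{9}$$

We now build the tree. Let $B=T/(1-\theta)$. Each vertex will carry a pair $(t,h)$ with $t+h\le B$, and a vertex of index $j$ will have level
$$\sigma=(h/B)^2z_j(t)>0 .$$
The root has index $i$ and pair $(T,\theta B)$, so its level is $\theta^2z_i(T)$.

At a vertex of index $j\notin\Phi$, construct $(t',h')$ as above. Set $v_l=(h'/B)^2z_l(t')$ for $l\in\bar{\mathcal N}(j)$ and $v_l=0$ otherwise, and give all children the pair $(t',h')$. By (9), we have $h'\le B$. Hence (G2) and (8) yield
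$$\Gamma_j(v)\ge(h'/B)^2\,\Gamma_j\bigl(z(t')\bigr)\ge q\sigma .$$
Since $q>a_j$, the step $(j,\sigma,v)$ is sustainable. By (6), its duration is at most $1/q\le4\eta$.

Along any branch, the positive quantity $t+h$ starts at $B$ and decreases by $\eta$ at each step. The cascade therefore has duration at most $4B$. Monotonicity of $D_i^\Phi$ completes the proof. ∎

**Remark 3.3.** The cause of a violation may occur an arbitrarily short time before it, so elapsed time alone cannot pay for the steps. The variable $h$ is a reserve that pays for such steps and is replenished by long ones. Weighted selection of points is familiar from doubling arguments [16], and real-variable proofs for a chain of integrators can be found in [11], [17]. The weight used here preserves the constraint $\Gamma_j(v)\ge a_j\sigma$ with no loss. This is why the final criterion needs no small-gain margin.

Conversely, cascades produce solutions.

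**Proposition 3.4.** For all $\Phi\subseteq I$, $\delta\ge0$ and $T>0$, there is a continuous $z:[0,T]\to\mathbb R^I_{\ge0}$, with $z_j\equiv R_j$ for $j\in\Phi$ and $z_j=\delta+P_jz$ for $j\notin\Phi$, such that
$$z_i(T)\ge s\left(1-\frac{D_i^{\Phi,\delta}(s)}{T}\right)\qquad\text{for all }i\notin\Phi,\ s>0. \tag{10}$$
For $\delta=0$, it is a $\Phi$-trajectory of $\Sigma_{\mathcal G}$ with $z_j(0)=0$ for $j\notin\Phi$.

*Proof.* Put $z_j^n\equiv R_j$ for $j\in\Phi$. For $j\notin\Phi$, put $z_j^0\equiv\delta+TM_j$ and $z_j^{n+1}=\delta+P_jz^n$. The sequence is nonnegative and nonincreasing. By dominated convergence, its limit $z$ satisfies the stated equations and is therefore continuous. Differentiating these equations gives the last assertion.

To prove (10), take a $(\Phi,\delta)$-cascade with root $(i,s)$ and duration less than $T$. If there is none, (10) is trivial. For a vertex $\nu$ with label $(i_\nu,s_\nu)$, let $r_\nu$ be the duration of the subtree rooted at $\nu$. We claim that, for all $n$ and all $\nu$ with $i_\nu\notin\Phi$,
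$$z^n_{i_\nu}(t)\ge\varphi_\nu(t):=s_\nu\frac{(t-r_\nu)^+}{T},\qquad t\in[0,T]. \tag{11}$$
At a leaf, this follows from $s_\nu\le\delta$. Now let $\nu$ carry a step $(j,s_\nu,v)$ of duration $c$. Since $s_\nu=c\,\Gamma_j(v)\le TM_j$, the claim holds for $n=0$.

Assume it holds for $n$. For $t\in[r_\nu,T]$, let $\lambda=(t-r_\nu+c)/T\in(0,1]$. Every child $\mu$ satisfies $r_\mu\le r_\nu-c$, so $\varphi_\mu(t)\ge\lambda s_\mu$. Together with the values on $\Phi$, this gives $z^n(t)\ge\min(\lambda v,R)$. By (G1), (G2) and $1/c\ge a_j$,
$$\Gamma_j\bigl(z^n(t)\bigr)\ge\lambda\Gamma_j(v)=\frac{s_\nu}T+\frac{\varphi_\nu(t)}c\ge\dot\varphi_\nu(t)+a_j\varphi_\nu(t)$$
for $t>r_\nu$. Integrating from $r_\nu$ gives $P_jz^n\ge\varphi_\nu$, which proves (11) for $n+1$.

Let $n\to\infty$, evaluate (11) at the root and at $t=T$, and optimize over the cascade. ∎

The last ingredient turns the absence of Zeno cascades into a statement about finitely many subsystems.

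**Lemma 3.5.** Suppose that $\mathcal G$ has no Zeno cascade. For all $i\in I$ and $\varepsilon,T>0$, there are a finite set $J\ni i$ and a number $\delta>0$ with the following property: every continuous $z:[0,T]\to\mathbb R_{\ge0}^I$ with $z_j\le\delta+P_jz$ for $j\in J$ satisfies $z_i<\varepsilon$ on $[0,T]$.

*Proof.* Suppose not. Choose finite sets $J_n\ni i$ increasing to $I$, and counterexamples $z^n$ for $J=J_n$ and $\delta=1/n$. Set $y_j^n=1/n+P_jz^n$ for every $j\in I$.

The derivative of $y_j^n$ is the difference of $\Gamma_j(z^n)$ and $a_jP_jz^n$, and both lie in $[0,M_j]$. Thus $y^n_j$ is $M_j$-Lipschitz. Along a diagonal subsequence, each $y_j^n$ converges uniformly to some $y_j$.

For fixed $j$ and large $n$, we have $\bar{\mathcal N}(j)\subseteq J_n$, so $z^n\le y^n$ on $\bar{\mathcal N}(j)$. Hence $y_j^n\le1/n+P_jy^n$. In the limit, $y_j\le P_jy$ for all $j$, and $\max y_i\ge\varepsilon$. Proposition 3.2, applied up to a time at which $y_i\ge\varepsilon$, produces a Zeno cascade. This is a contradiction. ∎

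## IV. Compositional invariance

In discrete verification, circular arguments are justified by well-founded orders [18]. The following certificates play that role here.

**Definition 4.1 (Ranking).** A ranking is a family of functions $\rho_j:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, $j\in I$, with two properties.

- There are a finite set $J$ and a number $\delta>0$ such that $\rho_j(s)=0$ whenever $j\notin J$ or $s\le\delta$.
- Every sustainable step $(j,s,v)$ satisfies
$$\rho_j(s)\le\frac{s}{\Gamma_j(v)}+\max_{l\in\bar{\mathcal N}(j)}\rho_l(v_l). \tag{12}$$

Condition (12) is automatic outside $J$. For $j\in J$, it involves only subsystem $j$ and its neighbors.

**Theorem 4.2.** For a gain structure $\mathcal G$ as in Definition 2.1, the following properties are equivalent.

(a) For every network conforming to $\mathcal G$ and all nonempty closed sets $K_i$, the product $K$ is robustly forward invariant if and only if every $K_i$ is locally invariant.

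(b) $\mathcal G$ has no Zeno cascade.

(c) For all $i\in I$ and $s,T>0$, there is a ranking with $\rho_i(s)\ge T$.

(d) For all $i\in I$ and $\varepsilon,T>0$, there are a finite set $J\ni i$ and a number $\delta>0$ such that the following holds for every network conforming to $\mathcal G$ and all nonempty closed sets $K_j$. If $K_j$ is locally invariant for $j\in J$, then every $(I\setminus J)$-trajectory on $[0,T]$ with $d_j(0)\le\delta$ for $j\in J$ satisfies $d_i<\varepsilon$ on $[0,T]$.

*Proof.* The proof has four steps.

**Step 1: (a) ⇒ (b).** Suppose that there is a Zeno cascade with root $(i,s)$ and duration $r$. Apply Proposition 3.4 with $\Phi=\emptyset$, $\delta=0$ and $T=2r$. It gives a trajectory of $\Sigma_{\mathcal G}$ that starts at $0\in K$ and has $z_i(T)\ge s/2>0$. All the sets in (5) are locally invariant, so (a) fails.

**Step 2: (b) ⇒ (d) ⇒ (a).** Under (b), take $J$ and $\delta$ from Lemma 3.5. By Lemma 2.5(iii), the distances in (d) satisfy $d_j\le\delta+P_jd$ for $j\in J$. This proves (d).

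Now assume (d), and let every $K_i$ be locally invariant. A trajectory starting in $K$ is an $(I\setminus J)$-trajectory with $d(0)=0$, for every $J$. Hence $d_i<\varepsilon$ for all $i$ and $\varepsilon$, and the trajectory stays in $K$. The reverse implication in (a) is Lemma 2.5(ii).

**Step 3: (b) ⇒ (c).** Apply Lemma 3.5 with accuracy $s/2$ and horizon $2T$, and put $\Phi=I\setminus J$. The solution from Proposition 3.4 on $[0,2T]$ satisfies
$$\frac s2>z_i(2T)\ge s\left(1-\frac{D_i^{\Phi,\delta}(s)}{2T}\right),$$
so $D_i^{\Phi,\delta}(s)>T$. Define $\rho_j(0)=0$ and $\rho_j(\sigma)=\min(T,D_j^{\Phi,\delta}(\sigma))$ for $\sigma>0$.

If $j\notin J$ or $\sigma\le\delta$, a single leaf is a cascade, so $\rho_j(\sigma)=0$. Otherwise, attaching cascades to the finitely many children of a sustainable step $(j,\sigma,v)$ gives
$$D_j^{\Phi,\delta}(\sigma)\le\frac\sigma{\Gamma_j(v)}+\max_{l:\,v_l>0}D_l^{\Phi,\delta}(v_l).$$
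Truncation at $T$ preserves this inequality. Thus $\rho$ is a ranking with $\rho_i(s)=T$.

**Step 4: (c) ⇒ (b).** Suppose that there is a Zeno cascade with root $(i,s)$ and duration $r$, and choose a ranking with $\rho_i(s)>r$. Starting at the root, always move to a child at which $\rho$ is largest. By (12), the value of $\rho$ along this infinite branch stays at least $\rho_i(s)-r>0$.

Every vertex of the branch therefore has index in $J$ and level greater than $\delta$. Each of its steps lasts at least $\delta/\max_{j\in J}M_j$, which contradicts $r<\infty$. ∎

Property (d) gives the criterion its meaning for networks that grow by adding subsystems. If (b) holds, then for a given accuracy and horizon only finitely many subsystems need to be trusted. If (b) fails, a Zeno cascade can be cut wherever it meets the fault set. Its root can then be driven a fixed distance from its safe set in a fixed time, however remote the faults are.

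The next theorem makes this quantitative. For $i\notin\Phi$ and $s>0$, define the *worst-case propagation time* $\mathcal T_i^\Phi(s)$ as the infimum of the times $T$ at which $d_i(T)\ge s$ can occur. The infimum ranges over all networks conforming to $\mathcal G$, all nonempty closed sets $K_j$ that are locally invariant for $j\notin\Phi$, and all $\Phi$-trajectories with $x_j(0)\in K_j$ for $j\notin\Phi$.

**Theorem 4.3.** For every gain structure, every $\Phi\subseteq I$, and all $i\notin\Phi$, $s>0$ and $\theta\in(0,1)$,
$$\frac{1-\theta}4\,D_i^\Phi(\theta^2s)\ \le\ \mathcal T_i^\Phi(s)\ \le\ \frac1{1-\theta}\,D_i^\Phi(s/\theta).$$
The same bounds hold if the infimum is restricted to the network and sets in (5).

*Proof.* By Lemma 2.5(iii), the distances along any admissible $\Phi$-trajectory satisfy $d_j\le P_jd$ for $j\notin\Phi$. Proposition 3.2 gives the lower bound.

If $T>D_i^\Phi(s/\theta)/(1-\theta)$, then (10), with $\delta=0$ and level $s/\theta$, gives a $\Phi$-trajectory of $\Sigma_{\mathcal G}$ with $d_i(T)=z_i(T)\ge s$. ∎

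For a chain of first-order lags with unit static gain, the cascade with constant levels has duration $\sum_k1/a_k$. This is the Elmore delay, familiar from delay bounds for linear RC trees [19]. The change of level in the upper bound cannot be dropped: for $\dot x_0=-x_0+\min(x_1^+,1)$ and $\Phi=\{1\}$, one has $D_0^\Phi(1)=1$, but the level $1$ is never reached.

We next evaluate $D$ for saturated linear gains aggregated by a maximum.

**Corollary 4.4.** Suppose that $\Gamma_i(v)=\max_{j\in\bar{\mathcal N}(i)}b_{ij}\min(v_j,R_j)$, with $b_{ij}\ge0$. Call $\omega=(i_k)_{k\ge0}$ a *walk* if $i_{k+1}\in\bar{\mathcal N}(i_k)$ and $b_{i_ki_{k+1}}>0$ for all $k$, and set
$$Q_\omega(\tau):=\sup_{n\ge1}\ \frac1{R_{i_n}}\prod_{k<n}\frac{\max(1/\tau,\,a_{i_k})}{b_{i_ki_{k+1}}}.$$
Then
$$D_i^\emptyset(s)=\inf_{\omega:\ i_0=i}\ \int_0^\infty\log^+\bigl(sQ_\omega(\tau)\bigr)\,d\tau. \tag{13}$$
Consequently, properties (a)–(d) of Theorem 4.2 hold if and only if
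$$\int_0^1\log^+Q_\omega(\tau)\,d\tau=\infty\qquad\text{for every walk }\omega. \tag{14}$$

*Proof.* In a cascade, keep at each vertex only one child that attains the maximum in the gain, and truncate all levels below the root at their ranges. This preserves sustainability and does not increase the duration. It therefore suffices to consider cascades along a fixed walk.

Write $a_k,b_k$ for the coefficients along the walk, $s_k$ for the levels, and $c_k$ for the step durations. Then $s_{k+1}=s_k/(b_kc_k)$. The problem is to minimize $\sum_kc_k$ subject to
$$0<c_k\le\frac1{a_k},\qquad\sum_{k<n}\log c_k\ge\beta_n:=\log\frac{s}{R_{i_n}\prod_{k<n}b_k}\quad(n\ge1). \tag{15}$$
With $\beta_0=0$ and $m_k(\tau)=\min(\tau,1/a_k)$, the integrand in (13) is
$$U(\tau)=\sup_{n\ge0}\Bigl(\beta_n-\sum_{k<n}\log m_k(\tau)\Bigr).$$
Put $A=\int_0^\infty U$. If $c$ satisfies (15), then $m_k(\tau)\ge\min(\tau,c_k)$, so $U(\tau)\le\sum_k\log^+(c_k/\tau)$. Since $\int_0^\infty\log^+(c_k/\tau)\,d\tau=c_k$, we obtain $A\le\sum_kc_k$.

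Conversely, suppose that $A<\infty$, and restrict (15) to $k<N$ and $n\le N$. Since $U$ is nonincreasing, $U(\tau)\to0$ as $\tau\to\infty$. Each expression $\beta_n-\sum_{k<n}\log m_k(\tau)$ either tends to $-\infty$ or is eventually constant. Hence $c_k=m_k(\tau)$ is feasible for large $\tau$.

In the variables $\log c_k$, the restricted problem has affine constraints and compact sublevel sets. It thus has a minimizer satisfying the Karush–Kuhn–Tucker conditions. Let $\mu_n\ge0$ be the multiplier of the $n$-th sum constraint, and let $\lambda_k=\sum_{k<n\le N}\mu_n$. These conditions give $c_k=\min(\lambda_k,1/a_k)$, and the $n$-th sum constraint is an equality whenever $\lambda_{n-1}>\lambda_n$.

For $\tau>0$, let $n$ be the number of indices $k$ with $\lambda_k>\tau$. Either $n=0$ or the $n$-th sum constraint is an equality. Therefore
$$U(\tau)\ge\sum_{k<n}\log\frac{c_k}{m_k(\tau)}=\sum_{k<N}\log^+\frac{c_k}\tau .$$
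Integration gives $\sum_{k<N}c_k\le A$. For fixed $k$, the minimizers satisfy $e^{\beta_{k+1}}A^{-k}\le c_k\le A$. A diagonal limit as $N\to\infty$ satisfies (15) and has $\sum_kc_k\le A$. This proves (13).

If the integral in (13) is finite for some $s$, then so is the one in (14). Conversely, if the latter is finite, take $s=1/Q_\omega(1)$. Since $Q_\omega$ is nonincreasing, the integrand in (13) then vanishes for $\tau\ge1$, and its integral is finite. ∎

**Remark 4.5.** On a chain with $a_k=0$ and $b_k=1$, condition (14) reads
$$\int_1^\infty\log^+\Bigl(\sup_n\frac{r^n}{R_n}\Bigr)\frac{dr}{r^2}=\infty,$$
which is the Denjoy–Carleman condition in Ostrowski's form. With $a_k=b_k$ and $R_k=1$, it becomes $\sum_k1/a_k=\infty$, the non-explosion condition for a birth process.

Enlarging the gains preserves Zeno cascades. Hence (14) remains sufficient for all gains that are majorized by those of Corollary 4.4. For bounded ranges, it holds if $\sup b_{ij}<\infty$, and also if $b_{ij}\le\kappa a_i$ for some $\kappa<1$. In both cases, $Q_\omega(\tau)=\infty$ for small $\tau$. In particular, finite networks with Lipschitz gains need no geometric hypothesis on the closed sets $K_i$.

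## V. Examples

### A. System model

Consider the string
$$\dot x_k=-a_kx_k+b_k\min(x_{k+1}^+,1)^{p_k},\qquad K_k=[-1,0],\qquad k\ge0,$$
with $p_k\in(0,1]$. Each stage is loaded by the amount by which the next one exceeds its limit. This is the comparison network for $R_k=1$ and $\Gamma_k(v)=b_k\min(v_{k+1},1)^{p_k}$, so all local tests succeed.

A cascade with root at stage $0$ is a sequence of levels $s_k$, which we may truncate at $1$. A Zeno cascade rooted at any other stage extends to stage $0$ by choosing small enough levels.

### B. Fast amplifiers and slow lags

Let $p_k=1$, and let $1\le g_1\le g_2\le\cdots$. For $m\ge1$, stage $2m-2$ is a fast amplifier, with $a=2^m$ and $b=g_m2^m$. Stage $2m-1$ is a slow lag, with $a=b=1$. Put $G_n=\sum_{m\le n}1/g_m$, and let stage $2n$ be faulty.

The levels $s_{2m}=1$ and $s_{2m-1}=1/g_m$ form a cascade of duration $\sum_{m\le n}(2^{-m}+1/g_m)\le1+G_n$.

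Conversely, take any cascade with root level $s\le1$, and let $c_m$ be the duration of its $m$-th slow step. Sustainability gives $s_{2m-1}\ge s_{2m-2}/g_m$, and we have $s_{2m}=s_{2m-1}/c_m\le1$. Hence $(c_1\cdots c_m)^{1/m}\ge s/g_m$. Carleman's inequality,
$$\sum_{m\le n}(c_1\cdots c_m)^{1/m}\le e\sum_{m\le n}c_m,$$
shows that the duration is at least $sG_n/e$.

Theorem 4.3 with $\theta=1/2$ now gives
$$\frac{G_n}{64e}\le\mathcal T_0^{\{2n\}}(1/2)\le2(1+G_n).$$
The propagation time is thus of order $n$ for bounded $g_m$, of order $\log n$ for $g_m=m$, and bounded for $g_m=m^2$. The same estimates with $n=\infty$ show that invariance is compositional exactly when $\sum_m1/g_m=\infty$.

For $g_m=m$, the infinite string is safe although every static gain $b_k/a_k$ is at least one and the Lipschitz constants grow exponentially. The dissipation is essential. If all $a_k$ are replaced by zero, the levels $s_{2m}=1$ and $s_{2m-1}=2^{-m/2}$ form a Zeno cascade.

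### C. Nearly Lipschitz couplings

Let $a_k=b_k=1$, and put $\pi_k=p_0\cdots p_{k-1}$, with $\pi_0=1$. For $y_k=-\log s_k\ge0$, the step durations $c_k\in(0,1]$ satisfy
$$\pi_ky_k=\pi_{k+1}y_{k+1}+\pi_k\log(1/c_k).$$
This recursion has a nonnegative solution exactly when $\sum_k\pi_k\log(1/c_k)<\infty$. A Zeno cascade therefore exists exactly when $\sum_k\bigl(c_k+\pi_k\log(1/c_k)\bigr)$ is finite for some choice of the $c_k$.

Each term is minimized at $c_k=\pi_k$. By Theorem 4.2, invariance is compositional if and only if
$$\sum_{k\ge0}\pi_k\log\frac e{\pi_k}=\infty .$$
For $p_k=\bigl(\frac{k+1}{k+2}\bigr)^\kappa$ with $\kappa\ge0$, this means $\kappa\le1$. For $\kappa>1$, local reasoning fails even though the graph is acyclic, the coefficients are constant, and the Hölder exponents tend to one.

## VI. Conclusion

For the gain structures of Definition 2.1, local and global invariance are equivalent throughout the class of conforming networks exactly when there is no Zeno cascade. Rankings form a sound and complete family of local certificates for this property. The shortest cascade gives the worst-case propagation time of a fault, up to universal factors in time and amplitude.

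Two cases remain open. The proof of Proposition 3.2 uses linear dissipation and the inequality $\Gamma_i(\lambda v)\ge\lambda\Gamma_i(v)$, so it does not settle the case of general nonlinear dissipation and superlinear gains. Also, although Theorems 4.2 and 4.3 cover gains aggregated by a sum, we have no closed formula such as (13) for them.

## References

[1] O. Cherkaoui Dekkaki, S. Belamfedel Alaoui, O. Reynaud, M. Maghenem, A. Iovine, and A. Saoud, "Invariance is compositional for continuous-time systems: From sleekness to Lebesgue density," arXiv:2609.36539, 2026.

[2] J.-P. Aubin, *Viability Theory*. Birkhäuser, 2009.

[3] A. Saoud, A. Girard, and L. Fribourg, "Assume-guarantee contracts for continuous-time systems," *Automatica*, vol. 134, 2021.

[4] Z. Lyu, X. Xu, and Y. Hong, "Small-gain theorem for safety verification under high-relative-degree constraints," arXiv:2204.04376, 2022.

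[5] J. Wang, T. Liu, and Z.-P. Jiang, "Input-to-state safety and small-gain theorems for large-scale nonlinear systems," arXiv:2611.13718, 2026.

[6] C. Kawan, A. Mironchenko, A. Swikir, N. Noroozi, and M. Zamani, "A Lyapunov-based small-gain theorem for infinite networks," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[7] M. Zaker, A. Nejati, and A. Lavaei, "Data-driven safety certificates of infinite networks with unknown models and interconnection topologies," arXiv:2507.10979, 2025.

[8] K. Deimling, *Ordinary Differential Equations in Banach Spaces*. Springer, 1977.

[9] G. Herzog, "On one-sided estimates for row-finite systems of ordinary differential equations," *Math. Bohem.*, vol. 124, pp. 67–76, 1999.

[10] W. F. Osgood, "Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy–Lipschitz'schen Bedingung," *Monatsh. Math. Phys.*, vol. 9, 1898.

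[11] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Section 1.3. Springer, 1983.

[12] G. V. Badalyan, *Quasipower Series and Quasianalytic Classes of Functions*. American Mathematical Society, 2002.

[13] G. E. H. Reuter, "Denumerable Markov processes and the associated contraction semigroups on $l$," *Acta Math.*, vol. 97, 1957.

[14] T. Donchev and E. Farkhi, "Stability and Euler approximation of one-sided Lipschitz differential inclusions," *SIAM J. Control Optim.*, vol. 36, 1998.

[15] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[16] P. Poláčik, P. Quittner, and P. Souplet, "Singularity and decay estimates in superlinear problems via Liouville-type theorems, I," *Duke Math. J.*, vol. 139, 2007.

[17] P. J. Cohen, "A simple proof of the Denjoy–Carleman theorem," *Amer. Math. Monthly*, vol. 75, 1968.

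[18] K. L. McMillan, "Circular compositional reasoning about liveness," in *Proc. CHARME*, 1999.

[19] J. Rubinstein, P. Penfield, and M. A. Horowitz, "Signal delay in RC tree networks," *IEEE Trans. Comput.-Aided Design*, vol. 2, 1983.
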